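# A Short Proof That Dynamic Bid Prices Can Be Chosen Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelman (2007) proved that the affine approximate linear program for network revenue management has an optimal solution whose bid prices are nonnegative, initially constant, and nonincreasing in time. We give a short proof. Replacing the difference between consecutive value function approximations by its nondecreasing lower envelope makes any feasible solution monotone without changing its objective value. This step uses no duality, induction, or integrality theorem. One application of complementary slackness then shows that each price is constant until its resource is first used. The proof covers positive integer capacities and arbitrary nonnegative integer resource requirements, and it does not need the original assumption that all arrival probabilities are positive.

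*Subject classifications:* revenue management: network, bid prices; dynamic programming: approximate.

## 1. Introduction

A bid-price control attaches a price to each resource in a network and sells a product when its fare covers the prices of the resources it needs (Williamson 1992, Talluri and van Ryzin 1998). Adelman (2007) obtained time-dependent prices $V_{t,i}$ by approximating the value of inventory $r$ in period $t$ as

$$v_t(r)\approx\theta_t+\sum_i V_{t,i}r_i$$

and choosing the coefficients by linear programming, in the manner of Schweitzer and Seidmann (1985). His Theorem 1 places the resulting bound between the optimal expected revenue and the standard deterministic bound. His main structural result, Theorem 2, says that optimal prices can be chosen nonincreasing in time. Imposing this property greatly accelerated his column generation algorithm.

The purpose of this paper is to prove the structural result from one observation: an action that is feasible with some inventory remains feasible with more. Suppose that a price rises from one period to the next. The earlier approximation minus the later one then has a term that decreases with inventory. We freeze that term at its full-capacity value. The objective does not change, the constraints of that period follow from old constraints at larger inventories, and the constraints of earlier periods only become easier to satisfy.

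Previous work offers two routes to monotonicity. Adelman's proof starts with an inductive lemma on the support of a primal solution. It applies complementary slackness separately before and after the first use of a resource. It then repairs the prices one period at a time, checking feasibility and complementary slackness in two adjacent periods after each repair. The second route is the compact reformulation of Tong and Topaloglu (2014), reproved and extended by Vossen and Zhang (2015b). With 0–1 resource requirements, monotonicity can be read from the dual of the compact program, but the equivalence of the two programs must be proved first. Vossen and Zhang (2015a) use that formulation to obtain further structure in the price trajectories.

Our proof needs neither the support lemma, the successive repairs, nor a reformulation. It does keep two ideas of Adelman's. Raising a price while compensating in the intercept at full capacity comes from his Step 3, and removing one unused unit from a tight constraint is his Step 2. Monotone envelopes are also a standard device. The contribution is to apply the envelope to the *differences* between periods, which treats all periods and resources at once and reduces the feasibility check to one line. We know of no earlier appearance of this argument, although our account of the later papers rests on their abstracts and our recollection of their methods.

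Section 2 states the model. Section 3 formulates the affine approximation and proves both of Adelman's theorems, with the main proof in §3.3. Section 4 compares it with the earlier arguments. The only outside result used is linear programming duality.

## 2. Preliminaries

### 2.1. Markov Decision Process Formulation

There are resources $i=1,\dots,m$, classes $j=1,\dots,n$, and periods $t=1,\dots,\tau$. Resource $i$ has integer capacity $c_i>0$. A class $j$ sale earns $f_j>0$ and consumes the column $A^j$ of a nonnegative integer matrix $A=(a_{i,j})$. Period $t$ brings at most one request, which is of class $j$ with probability $p_{t,j}\ge0$, where $\sum_jp_{t,j}\le1$. These assumptions hold throughout, and vector inequalities are componentwise.

Let $\mathcal R=\{r\in\mathbb Z^m:0\le r\le c\}$. The state sets are $\mathcal R_1=\{c\}$ and $\mathcal R_t=\mathcal R$ for $t\ge2$. An action specifies the classes that are open for sale, and in state $r$ it must belong to

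$$\mathcal U_r=\{u\in\{0,1\}^n:A^ju_j\le r\ \ \forall j\}.$$

Thus $\mathcal U_r\subseteq\mathcal U_{r'}$ whenever $r\le r'$. The expected revenue and resource consumption of action $u$ in period $t$ are

$$F_t(u)=\sum_jp_{t,j}f_ju_j,\qquad Q_t(u)=\sum_jp_{t,j}A^ju_j\ge0.$$

We write $v_1(c)$ for the maximum expected total revenue over all policies.

### 2.2. Standard LP for Bid-Price Control

Static bid prices are the dual prices of the capacity constraints in

$$\textbf{(LP)}\qquad z_{\rm LP}=\max\Big\{f\cdot Y:\ AY\le c,\ \ 0\le Y_j\le\sum_tp_{t,j}\ \ \forall j\Big\}.$$

## 3. Affine Functional Approximation

### 3.1. Formulation

Given scalars $\theta_t$ and vectors $V_t\in\mathbb R^m$, with $\theta_{\tau+1}=0$ and $V_{\tau+1}=0$, denote the difference between consecutive approximations by

$$d_t(r)=\theta_t-\theta_{t+1}+(V_t-V_{t+1})\cdot r.$$

Adelman's approximate linear program, whose variables are unrestricted in sign, is

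$$\textbf{(D1)}\qquad\min_{\theta,V}\ \theta_1+V_1\cdot c$$

subject to

$$d_t(r)\ge F_t(u)-V_{t+1}\cdot Q_t(u)\qquad\forall t,\ r\in\mathcal R_t,\ u\in\mathcal U_r.\tag{1}$$

Its objective equals $\sum_td_t(c)$.

The dual of (D1) chooses, for each $t$, a probability distribution $X_t$ on the pairs $(r,u)$ with $r\in\mathcal R_t$ and $u\in\mathcal U_r$. Writing $\mathsf E_t$ for expectation under $X_t$, and summing the flow-balance equations over time, it reads

$$\textbf{(P1)}\qquad z_{\rm P1}=\max_X\ \sum_t\mathsf E_t[F_t(u)]$$

subject to

$$\mathsf E_t[r]=c-\sum_{s<t}\mathsf E_s[Q_s(u)]\qquad\forall t.\tag{2}$$

The feasible set of (P1) is bounded, and it contains the solution that puts all mass on $(c,0)$ in every period. By linear programming duality, both programs have optimal solutions. Moreover, every optimal pair satisfies complementary slackness: (1) is an equality whenever $X_t(r,u)>0$.

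### 3.2. Relationship with the Standard LP

We include the comparison of bounds for completeness. Its first part is Adelman's aggregation argument in the present notation, and §3.3 does not depend on it.

**Theorem 1.** *For every feasible solution of* (P1), *there is a feasible solution of* (LP) *of equal value. Moreover, $z_{\rm LP}\ge z_{\rm P1}\ge v_1(c)$.*

**Proof.** Given $X$, put $Y_j=\sum_tp_{t,j}\mathsf E_t[u_j]$. Then $0\le Y_j\le\sum_tp_{t,j}$, and $f\cdot Y$ is the value of $X$. For $u\in\mathcal U_r$ we have $Q_\tau(u)\le\sum_jp_{\tau,j}\,r\le r$, so (2) gives

$$AY=\sum_t\mathsf E_t[Q_t(u)]\le\sum_{t<\tau}\mathsf E_t[Q_t(u)]+\mathsf E_\tau[r]=c.$$

Finally, the state-action distributions of an optimal policy satisfy (2) and have value $v_1(c)$. □

### 3.3. Structural Properties

**Lemma 1.** *For every feasible solution $(\theta,V)$ of* (D1), *there is a feasible solution $(\theta^*,V^*)$ of equal objective value such that*

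$$\theta^*_t\ge\theta^*_{t+1}\ge0,\qquad V^*_t\ge V^*_{t+1}\ge0\qquad\forall t.\tag{3}$$

*It satisfies* (1) *for all $r\in\mathcal R$ and $u\in\mathcal U_r$, even when $t=1$.*

**Proof.** For $r\in\mathcal R$, define

$$d^*_t(r)=\min\{d_t(r'):r'\in\mathcal R_t,\ r'\ge r\}.\tag{4}$$

For $t=1$ this is the constant $d_1(c)$. For $t\ge2$, the minimum is attained by taking $r'_i=c_i$ where $V_{t,i}<V_{t+1,i}$ and $r'_i=r_i$ elsewhere. Hence $d^*_t$ is affine, and for $t\ge2$ its slope is the positive part $(V_t-V_{t+1})^+$. Define $(\theta^*,V^*)$ by

$$\theta^*_t+V^*_t\cdot r=\sum_{s=t}^{\tau}d^*_s(r).$$

The objective is unchanged because $d^*_t(c)=d_t(c)$. Also, $V^*_{t+1}=\sum_{s>t}(V_s-V_{s+1})^+\ge V_{t+1}$ for all $t\ge1$.

Take $r\in\mathcal R$ and $u\in\mathcal U_r$, and let $r'$ attain the minimum in (4). Since $u\in\mathcal U_{r'}$ and $Q_t(u)\ge0$,

$$d^*_t(r)=d_t(r')\ \ge\ F_t(u)-V_{t+1}\cdot Q_t(u)\ \ge\ F_t(u)-V^*_{t+1}\cdot Q_t(u).\tag{5}$$

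This proves feasibility. The slope $V^*_t-V^*_{t+1}$ of $d^*_t$ is nonnegative by construction. Its intercept $\theta^*_t-\theta^*_{t+1}$ is nonnegative by (5) at $r=0$, $u=0$. The terminal coefficients are zero, so (3) follows. □

Adelman's theorem also asserts that each price is constant up to some index. Read literally, this already follows from Lemma 1 by taking every index to be 1. His proof, however, identifies the index as the first period in which the resource is used, and we prove that stronger form.

Say that $u$ *uses* resource $i$ if $a_{i,j}u_j>0$ for some $j$. For $X$ feasible in (P1), let $t_i(X)$ be the first period $t$ in which $X_t$ gives positive probability to an action that uses $i$. If there is no such period, put $t_i(X)=\tau+1$.

**Theorem 2.** *Under the assumptions of §2.1,* (D1) *has an optimal solution $(\theta^*,V^*)$ that satisfies* (3) *and, for every optimal solution $X$ of* (P1),

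$$V^*_{t,i}=V^*_{t+1,i}\qquad\forall i,\ 1\le t<t_i(X).\tag{6}$$

**Proof.** Apply Lemma 1 to an optimal solution, and let $t<t_i(X)$. By (2), $\mathsf E_t[r_i]=c_i>0$, so some pair $(r,u)$ with $X_t(r,u)>0$ has $r_i\ge1$. Because $u$ does not use $i$, it is also feasible at $r-e_i$, where $e_i$ is the $i$th unit vector. By (5) and complementary slackness,

$$d^*_t(r-e_i)\ \ge\ F_t(u)-V^*_{t+1}\cdot Q_t(u)\ =\ d^*_t(r).\tag{7}$$

Thus $V^*_{t,i}\le V^*_{t+1,i}$, and (3) gives equality. □

Taking $\tilde t^*_i=\min\{t_i(X),\tau\}$ yields all four conclusions (26)–(29) of Adelman's Theorem 2, with the indices used in his proof and without his hypothesis $p_{t,j}>0$. A resource that is never used has price zero throughout. His time threshold property also follows.

**Corollary 1.** *For the solution in Theorem 2 and each class $j$, there is a period $\sigma_j\in\{1,\dots,\tau\}$ such that $f_j\ge V^*_{t+1}\cdot A^j$ if and only if $t\ge\sigma_j$.*

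**Proof.** The quantity $V^*_{t+1}\cdot A^j$ is nonincreasing in $t$ and is zero at $t=\tau$. □

## 4. Relationship with Earlier Proofs

Nothing in this section is needed for the theorems above.

### 4.1. The Complementary Slackness Proof

The original proof adjusts one price $V_{t,i}$ at a time. This changes both $d_{t-1}$ and $d_t$, and optimality is recertified from the support of $X$. In Lemma 1, each difference is changed independently and keeps its value at $c$, so optimality is automatic.

Definition (4) also settles a small boundary point. The original argument uses constraints at states other than $c$ in period 1, although $\mathcal R_1=\{c\}$. Inequality (5) supplies these constraints for our solution.

Adelman's Step 1 yields one further fact that is not part of his theorem. If all $p_{t,j}>0$ and $X$ is optimal, then *every* optimal solution of (D1) has $V_{t,i}\ge V_{t+1,i}$ for $t>t_i(X)$. This too follows without the support lemma. For such $t$, (2) gives $\mathsf E_t[r_i]<c_i$, so some tight constraint has $r_i<c_i$. Comparing it with the constraint for the same action at $r+e_i$ gives the inequality. In this case, therefore, Lemma 1 leaves the price of resource $i$ unchanged after period $t_i(X)$.

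### 4.2. Compact Formulations

For a 0–1 matrix $A$, the compact formulation replaces $X_t$ by the means $\rho_t=\mathsf E_t[r]$ and $q_t=\mathsf E_t[u]$, linked by $a_{i,j}q_{t,j}\le\rho_{t,i}$. In its dual, each price decrement is a sum of nonnegative multipliers. The work in this route lies in showing that the replacement is exact and that its dual prices solve (D1). That rests on an integrality property of the one-period problem, which fails for general requirements.

**Example 1.** Take one resource with $c=2$ and two classes that require one and two units. The point $\rho=1$, $q=(1,\tfrac12)$ satisfies the linking inequalities. However, any distribution with these action means has $r\ge1$ always and $r=2$ with probability at least $\tfrac12$. Its mean inventory is therefore at least $\tfrac32$.

Lemma 1 needs no description of the attainable means. Beyond the form of the state sets, it uses only three properties:

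1. The action sets grow with inventory.
2. Expected revenue and consumption depend only on the period and the action, and consumption is nonnegative.
3. An action with zero revenue and zero consumption is always available.

The lemma therefore holds, with the same proof, in any model with these properties. One example is the customer choice model of Zhang and Adelman (2009), in which an action is a set of products offered from those with sufficient inventory.
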